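# Exact Limits of Variance Reduction Without Full Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variance reduction is the standard way to speed up stochastic gradient descent (SGD) and stochastic ADMM on a sum of $n$ losses. Fast methods pay for it either with a table of size proportional to $n$ or, as in SVRG-ADMM, with full passes over the data. In this paper, we prove that one of the two payments is unavoidable. Consider any algorithm that has $S$ bits of memory and receives $T$ uniformly sampled examples with their indices. If $(T+n)S=o(n^2)$, it cannot improve even the leading constant in the error of SGD. This holds for every bounded data distribution, and remains true if the algorithm may also fetch $o(n/\log n)$ examples of its choice. We also determine the rate beyond this threshold. For well-conditioned problems and $S\le n/\log n$, gradient methods without full passes need $\Theta(\min\{1/\epsilon,\ (n^2/S)\log(1/\epsilon)/\log n\})$ samples to reach accuracy $\epsilon\le 1/(8n)$.

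## I. Introduction

Large learning problems are usually solved by looking at a few randomly drawn examples at a time. SGD and the stochastic alternating direction method of multipliers (ADMM) [1] work in this way and need little memory. However, their gradients are noisy, and the error decreases only polynomially in the number of samples.

Variance reduction removes the noise by exploiting the finiteness of the training set. SAG [2], SDCA [3] and their ADMM versions [4], [5] still use only random samples, but they keep a record for every example. SVRG [6] keeps no such table. Zheng and Kwok [7] used it to build SVRG-ADMM, which converges linearly with storage independent of the sample size $n$.

The saving comes from a stronger form of data access. At every stage, SVRG-ADMM visits each example exactly once. This is not possible when the examples come from a sampler that the optimizer does not control, such as clients that connect at random. Each method compared in [7] is slow, stores a table, or makes full passes. It is natural to ask whether a small sketch of the past could avoid all three drawbacks, or at least recover part of the gain.

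In this paper, we show that asymptotically it recovers none of it. Until the product of samples and memory reaches order $n^2$, every algorithm obeys the same Cramér–Rao bound, with the same constant, as if each sample carried fresh noise. This is so although each example may have been seen polynomially many times. The bound holds for every bounded data distribution, and extends to models such as the graph-guided fused lasso.

We then show that the threshold is of the right order. A full pass can be simulated with $O(S)$ bits and $O(n^2/S+n\log n)$ random samples, which gives a version of SVRG-ADMM without full passes. Finally, we prove that the resulting linear rate cannot be improved on well-conditioned problems.

**Notation**: $[n]=\{1,\dots,n\}$, $\log$ has base two, and $\ln$ is the natural logarithm. We write $\|x\|_W^2=x^TWx$ and $t_+=\max(t,0)$. Entropy $H$ and mutual information $I$ are in nats.

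## II. Related Work

Given examples $\xi_1,\dots,\xi_n$ with losses $f_1,\dots,f_n$ on $\mathbb R^d$, consider

$$\min_x\ f(x)+g(Ax),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with solution $x_*$. ADMM splits (1) through the constraint $Ax=y$. In its $x$-update, SVRG-ADMM [7] uses the gradient estimate

$$\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x),\tag{2}$$

where $i$ is random and $\tilde x$ is a snapshot. Only the last term needs a full pass.

The complexity of finite sums is well understood when the algorithm chooses its indices [8]. For a fixed condition number, Hannah et al. [9] showed that SVRG needs only $O(n+n\log(1/\epsilon)/\log n)$ gradients. When the indices are random and *hidden*, high accuracy needs $\Omega(n^2)$ samples even with unlimited memory [10], [11]. Here the indices are visible, as in SAG, and memory is the obstacle. Other memory lower bounds for optimization [12], [13] are driven by the dimension. Ours already hold for $d=1$.

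The closest work concerns the random-query model of Raz and Zhan [14], in which a machine receives random positions of a Boolean input. They proved a quadratic time-space bound for computing Parity and Majority with zero error. Dinur [15] extended this to bounded error, up to logarithmic factors. Garg, Sundaresan and Velusamy [16] recently introduced an information complexity measure for the model. Woodruff [17] proved a related space bound for counting distinct elements in random streams.

## III. Trading Memory for Samples

We use the following model.

**Assumption 1.** The algorithm runs in steps, and keeps a state of $S\ge\log n$ bits between steps. A step is either a *sample*, which returns $(i,\xi_i)$ for an independent uniform $i\in[n]$, or a *read*, which returns $\xi_i$ for an index chosen by the algorithm. There are at most $T$ samples and $Q$ reads. The output $\hat x$ is a function of the final state.

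Computation within a step is unrestricted. All rules may depend on the step number, on the data distribution, and on a random string that is not counted in $S$. A mini-batch gradient is a sequence of samples with a running sum, and a full pass is $n$ reads. Define

$$\beta=\frac{(T+n)S}{n^2}+\frac{Q\log n}{n}.$$

All proofs are in the appendices.

### A. Optimality of SGD

We start with the estimation of an average over the training set, such as one coordinate of a full gradient.

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be independent. Let $\psi$ satisfy $|\psi|\le1$ and $\mathbb E\psi(\xi_i)=0$ for all $i$, and put $\sigma^2=\frac1n\sum_i\mathbb E\psi(\xi_i)^2$. Under Assumption 1,*

$$\mathbb E\Big(\hat x-\frac1n\sum_{i=1}^n\psi(\xi_i)\Big)^2\ \ge\ \frac{\sigma^2-C\beta^{1/4}}{T+n},\tag{3}$$

*where $C$ is an absolute constant.*

**Remark 1.** The leading constant is exact. Run SGD on $f_i(x)=\frac12(x-\psi(\xi_i))^2$ from $x_0=0$ with stepsize $1/(t+n)$. If index $i$ is sampled $n_i$ times, then $x_T=\sum_i n_i\psi(\xi_i)/(T+n)$. Its mean squared error is

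$$\frac{n\sigma^2(1+\operatorname{Var}n_1)}{(T+n)^2}\le\frac{\sigma^2}{T+n}.$$

For $\psi=\pm1$, this takes $O(\log T)$ bits. To beat it by any fixed factor, an algorithm needs $(T+n)S=\Omega(n^2)$ or $Q=\Omega(n/\log n)$. For example, with $n^{0.9}$ bits and $n^{1.09}$ samples, each example is seen about $n^{0.09}$ times, and the repetitions are asymptotically useless.

### B. Regularized Problems

Theorem 1 transfers to the problems for which stochastic ADMM was designed. Let $R(x)=g(Ax)$.

**Assumption 2.** $f_i=\ell(\cdot;\xi_i)$, where the $\xi_i$ are i.i.d. from a fixed law. Uniformly in $\xi$, the function $\ell(\cdot;\xi)$ is strongly convex, has Lipschitz gradient and Hessian, and has a bounded gradient at the origin. The function $R$ is proper, convex and polyhedral. With $F=\mathbb E\ell(\cdot;\xi)$, the minimizer $x^\circ$ of $F+R$ satisfies $-\nabla F(x^\circ)\in\operatorname{ri}\partial R(x^\circ)$.

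The last condition is the usual nondegeneracy condition. It is automatic if $R$ is zero or encodes linear equations. Subject to it, the assumption covers $\ell_2$-regularized logistic regression with bounded features and a graph-guided fused lasso penalty.

Let $U$ be the subspace orthogonal to all differences of elements of $\partial R(x^\circ)$, and let the columns of $Z$ be an orthonormal basis of $U$. Put

$$J=Z\big(Z^T\nabla^2F(x^\circ)Z\big)^{-1}Z^T,\qquad \Sigma_*=J\operatorname{Cov}\big(\nabla\ell(x^\circ;\xi)\big)J .$$

**Corollary 1.** *Under Assumptions 1 and 2, fix $W\succeq0$. Every sequence of algorithms with $\beta\to0$ satisfies*

$$\liminf_{n\to\infty}\ (T+n)\,\mathbb E\|\hat x-x_*\|_W^2\ \ge\ \operatorname{tr}(W\Sigma_*).$$

The matrix $\Sigma_*$ is the classical optimal covariance for stochastic approximation from fresh samples [18], [19]. In Corollary 1, however, $x_*$ minimizes the *training* objective, which could be found exactly from $O(n\log n)$ samples with unlimited memory.

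### C. Simulating the Full Gradient

A full pass can be simulated by waiting for $s$ indices at a time with a bitmap, as in the coupon-collector problem of [14]. This loses a logarithmic factor on the last few indices of each chunk. Algorithm 1 avoids the loss by starting new chunks while the old ones finish.

---
**Algorithm 1** Full gradient from random samples.

1. **Input:** snapshot $\tilde x$, and a power of two $s\le n$.
2. Split $[n]$ into $\lceil n/s\rceil$ consecutive chunks of size at most $s$. Set $\tilde z=0$.
3. **for** $t=1,\dots,\lceil n/s\rceil+\log s$ **do**
4. &emsp; mark all indices of chunk $t$, if it exists, as pending;
5. &emsp; **while** some chunk $t-a$, with $0\le a\le\log s$, has more than $s/2^{a+1}$ pending indices **do**
6. &emsp;&emsp; sample $i$; if it is pending, unmark it and add $\nabla f_i(\tilde x)/n$ to $\tilde z$.
7. **Output:** $\tilde z$.
---

**Proposition 1.** *Algorithm 1 returns $\nabla f(\tilde x)$, and uses $O(s+\log n)$ bits besides $\tilde x$ and $\tilde z$. With probability at least $1-\delta$, $\Phi$ calls use a total of $O(\Phi(n^2/s+n\log n)+n\log(1/\delta))$ samples.*

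Using Algorithm 1 in (2) does not change the law of the iterates. Hence the convergence guarantees of SVRG-ADMM carry over to $Q=0$, at this sampling cost.

The threshold in Theorem 1 is therefore of the right order. For $\psi=\pm1$ and $\log n\ll S\le n/\log n$, the best error is $(1-o(1))/(T+n)$ while $T=o(n^2/S)$. It falls below $n^{-3}$ at some $T=O(n^2/S)$.

### D. The Optimal Linear Rate

Fix $\kappa\ge3$. Consider (1) with $g=0$, where each $f_i$ is $1$-strongly convex and $\kappa$-smooth, and $\|\nabla f_i(0)\|\le1$. A *gradient method* is an algorithm as in Assumption 1 with $Q=0$ that, on sampling $i$, sees only $i$ and the values of $\nabla f_i$ at up to $n$ adaptively chosen points. Let $T_*$ be the least $T$ for which some gradient method guarantees $\mathbb Ef(\hat x)-f(x_*)\le\epsilon$ on this class.

**Theorem 2.** *There is a constant $C_\kappa$ such that, if $n\ge C_\kappa$, $\epsilon\le1/(8n)$ and $C_\kappa d\log(1/\epsilon)\le S\le n/\log n$, then*

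$$T_*=\Theta\left(\min\left\{\frac1\epsilon,\ \frac{n^2}{S}\cdot\frac{\log(1/\epsilon)}{\log n}\right\}\right).\tag{4}$$

*The implied constants depend only on $\kappa$.*

The lower limit on $S$ only provides room for a few iterates. The first term in (4) is attained by SGD, and the second by SVRG with Algorithm 1. Since $g=0$ is a special case of (1), the lower bound also applies to gradient-based stochastic ADMM.

### E. Comparison with Random-Query Bounds

Dinur's bound for Majority [15] rules out estimating the mean of $n$ signs with error below $1/n$, which is the scale at which a single example matters. Theorem 1 concerns the scale $1/\sqrt T$, at which $n/\sqrt T$ examples must change together. Their joint effect has to be found up to a factor $1+o(1)$.

We use the Cauchy–Schwarz form of the Bayesian Cramér–Rao bound [20]. Hadar et al. [21] earlier used Cramér–Rao bounds for a communication problem related to Gap-Hamming. In our setting the examples are observed without noise, so the usual score function is not available. We replace it by the likelihood ratios of runs in which one example is never sampled, and truncate them for the examples that the algorithm tracks.

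The main difficulty is that truncation destroys the orthogonality of these ratios. We restore it approximately with the pinning lemma of Montanari [22] and Raghavendra and Tan [23], applied to the sampling pattern.

### F. Space Requirement

Table I summarizes the results. By (4), the familiar $O(n\log(1/\epsilon))$ complexity of SAG needs $\Omega(n/\log n)$ bits when there are no full passes. This many bits also suffice, provided that they can hold a few iterates.

**Table I.** Cost of accuracy $\epsilon$ in the setting of Theorem 2.

| method | full passes | storage | examples accessed |
|---|---|---|---|
| SGD | no | $O(d)$ numbers | $O(1/\epsilon)$ |
| SAG | no | at least $n$ numbers | $O(n\log(1/\epsilon))$ |
| SVRG | yes | $O(d)$ numbers | $O(n\log(1/\epsilon)/\log n)$ |
| SVRG with Algorithm 1 | no | $S$ bits | $O((n^2/S)\log(1/\epsilon)/\log n)$ |
| any gradient method | no | $S$ bits | at least the order in (4) |

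## IV. Conclusion

This paper showed that the full passes of SVRG-ADMM are essential to its small storage. Without them, SGD is optimal, including its constant, until the product of samples and memory is of order $n^2$. Beyond that point, simulating the passes gives the optimal linear rate. We have not determined how (4) depends on a growing condition number, and we do not claim that the exponent $1/4$ in (3) or the factor $\log n$ multiplying $Q$ is optimal.

## Appendix A: Proof of Theorem 1

All implied constants in this appendix are absolute. Since $\sigma^2\le1$, we may assume that $\beta$ is below a small constant. Put $\lambda=\beta^{1/4}$ and $K=T/n$. As $\beta\ge1/n$, the number $n$ is large and $\lambda\ge n^{-1/4}$. Also $1+K\le n$ and $T+Q\le n^2$. We fix the algorithm's random string and clip its output to $[-1,1]$.

### A. Reductions

*Two-point data.* We use the decomposition familiar from the Skorokhod embedding. Let $\nu_i$ be the law of $\xi_i$. Draw a pair $(\xi_i^+,\xi_i^-)$ from the measure

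$$\frac{\psi(\xi^+)-\psi(\xi^-)}{\mathbb E\,\psi(\xi_i)_+}\,\nu_i(d\xi^+)\nu_i(d\xi^-)\quad\text{on }\{\psi(\xi^+)>0>\psi(\xi^-)\},$$

whose mass is $\Pr(\psi(\xi_i)\ne0)$. With the remaining probability, draw $\xi_i^+=\xi_i^-$ from $\nu_i$ conditioned on $\psi=0$.

Next, draw a sign $z_i$ from the law $\pi_i$ that makes $\psi_i(z_i):=\psi(\xi_i^{z_i})$ centered, taking $\pi_i$ uniform in the degenerate case. Then $\xi_i^{z_i}$ has law $\nu_i$.

Condition on all the pairs. There are numbers $\mu_i\ge0$ such that, for $a=\pm1$,

$$\pi_i(a)\psi_i(a)=a\mu_i,\qquad \mu_i\le\pi_i(a),\qquad \sigma_i^2:=\mathbb E\psi_i^2\le2\pi_i(a).\tag{5}$$

Let $\theta=\sum_i\psi_i(z_i)$, $V=\sum_i\sigma_i^2$ and $\hat\theta=n\hat x$. The average of $V$ over the pairs is $n\sigma^2$. It therefore suffices to prove

$$\mathbb E(\theta-\hat\theta)^2\ge\frac{V-O(\lambda n)}{1+K}.\tag{6}$$

*Blocks.* Generate the sampled indices by merging $n$ independent unit-rate Poisson processes. Consider the first $B=\lceil K/\lambda+1+K\rceil$ time blocks of length $\lambda$.

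By the Chernoff bound, these blocks contain fewer than $T$ arrivals with probability at most $e^{-\lambda^2(T+n)/6}\le e^{-\sqrt n/6}$. Set $\hat\theta=0$ if the algorithm has not halted by their end. This adds at most $n^2e^{-\sqrt n/6}$ to its error, which is absorbed in (6). Note that

$$B=O((1+K)/\lambda),\qquad 1+B(e^\lambda-1)\le(1+K)(1+O(\lambda)).\tag{7}$$

Let $N_{ji}\in\{0,1\}$ indicate that index $i$ arrives in block $j$. These variables are i.i.d., with $\Pr(N_{ji}=0)=e^{-\lambda}$.

In block $j$, run the algorithm until it halts or asks for a sample beyond the block. Let $M_j$ consist of its state and step number at that time, and the list of indices it read in the block. The estimate $\hat\theta$ is a function of the *transcript* $\Pi=(M_1,\dots,M_B)$. The read lists have at most $(nB+1)^Q$ joint values. Hence the number of transcripts is at most $e^\Lambda$, where

$$\Lambda=O(BS+Q\log n)=O(\lambda^3n).$$

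### B. Information Bounds

Part (c) of the next lemma is a form of the pinning lemma [22], [23].

**Lemma 1.** *Let $N\in\{0,1\}^n$ have i.i.d. coordinates with $\Pr(N_i=0)=e^{-\lambda}$, where $\lambda\le1$. Let $M$ be a finite-valued random variable with mass function $p$. Put $r_i=e^\lambda\Pr(N_i=0\mid M)$ and $r_{ik}=e^{2\lambda}\Pr(N_i=N_k=0\mid M)$.*

*(a) $\sum_i(r_i-1)^2\le4\ln(1/p(M))$.*

*(b) $\mathbb E(\sqrt{r_{ik}}-\sqrt{r_ir_k})^2\le8I(N_i;N_k\mid M)$ for $i\ne k$.*

*(c) Let $1\le t_0\le n/2$. Draw $t$ uniformly from $\{0,\dots,t_0-1\}$, and then a uniform $t$-subset $\mathcal P$ of $[n]$. Then*

$$\mathbb E_{\mathcal P}\sum_{i\ne k\notin\mathcal P}I(N_i;N_k\mid M,N_{\mathcal P})\le\frac{2nH(M)}{t_0}.$$

*Proof.* (a) The posterior of $N$ has density at most $1/p(M)$ with respect to the prior. Its relative entropy is thus at most $\ln(1/p(M))$. As the prior is a product, this relative entropy is at least the sum of those of the marginals. Now apply Pinsker's inequality.

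(b) The relative entropy of $P$ to $P'$ is at least $\sum(\sqrt P-\sqrt{P'})^2$. Apply this to the conditional law of $(N_i,N_k)$ and the product of its marginals, and keep the term $(0,0)$.

(c) Order the coordinates at random. Let $a_t$ be the average mutual information between $M$ and coordinate $t+1$, given the first $t$ coordinates. By symmetry, $a_{t+1}-a_t$ is the average of $I(N_i;N_k\mid M,N_{\mathcal P})$ over $|\mathcal P|=t$ and distinct $i,k\notin\mathcal P$. So $a_t$ is nonnegative and nondecreasing.

The chain rule gives $\sum_{t<n}a_t\le H(M)$, and hence $a_{t_0}\le2H(M)/n$. The expectation in (c) is at most $n^2a_{t_0}/t_0$. ∎

Apply (c) with $t_0=\lceil\lambda n\rceil$ to $(N_j,M_j)$, conditionally on $(\Pi_{<j},z)$, and sum over $j$. Since $\sum_jH(M_j\mid\Pi_{<j},z)\le\Lambda$, there is one deterministic set $\mathcal P$ with $|\mathcal P|\le\lambda n$ and

$$\sum_j\sum_{i\ne k\notin\mathcal P}I(N_{ji};N_{jk}\mid\Pi_{\le j},N_{j\mathcal P},z)\le2\Lambda/\lambda .$$

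From now on, append $N_{j\mathcal P}$ to $M_j$. Given $z$ and the original earlier messages, the appended parts of the earlier messages are independent of block $j$. Conditioning on them changes none of these quantities.

For a transcript $\Pi$, data $z$ and a set $\mathcal I\subseteq[n]$, define

$$p_j^{\mathcal I}=\Pr(M_j\mid\Pi_{<j},\,z,\,N_{ji}=0\text{ for }i\in\mathcal I),\qquad p^{\mathcal I}=\prod_jp_j^{\mathcal I}.$$

These are defined for every history, by running block $j$ from the state in $M_{j-1}$. We use the superscripts $i$ and $ik$ for $\{i\}$ and $\{i,k\}$, and omit the empty set. Thus $p$ is the law of $\Pi$ given $z$, and $p^i$ is its law when $i$ is never sampled.

Call $i$ *hidden* in $\Pi$ if it is neither in $\mathcal P$ nor in a read list. We use two facts.

- $p_j^{ik}\le e^\lambda p_j^i\le e^{2\lambda}p_j$.
- If $i\in\mathcal I$ is hidden, then $p_j^{\mathcal I}$ does not depend on $z_i$. Indeed, a run that neither samples nor reads $i$ is unchanged when $z_i$ is flipped.

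For distinct $i,k\notin\mathcal P$ and $p_j>0$, put

$$r_{ji}=p_j^i/p_j,\qquad r_{jik}=p_j^{ik}/p_j,\qquad h_{jik}=\big(\sqrt{r_{jik}}-\sqrt{r_{ji}r_{jk}}\big)^2 .$$

Set $h_{jik}=0$ if $p_j=0$. By Bayes' rule, these ratios are those of Lemma 1, conditionally on $(\Pi_{<j},z,N_{j\mathcal P})$. Below, all sums over $i$ and $k$ exclude $\mathcal P$. Parts (a) and (b) give

$$\sum_{j}\sum_{i}\mathbb E(r_{ji}-1)^2=O(\lambda^3n),\qquad \sum_j\sum_{i\ne k}\mathbb Eh_{jik}=O(\lambda^2n).\tag{8}$$

### C. The Test Function

On $\mathbb R^B$, define the norm

$$\|v\|_*=\max_t\Big|\sum_{j\le t}v_j\Big|+\Big(\sum_jv_j^2\Big)^{1/2}\le2\sum_j|v_j| .$$

Let $G_i=\|(\ln r_{ji})_j\|_*$ if $p^i>0$, and $G_i=\infty$ otherwise. Put $\bar G_i=\min(G_i,1)$.

With $v_j=r_{ji}-1$, we have $\bar G_i\le2\|v\|_*$. This is trivial if $\sum_j v_j^2>1/4$, and otherwise follows from $|\ln(1+v_j)-v_j|\le v_j^2$. Given $z$, the $v_j$ are martingale differences. Doob's inequality, (8) and Cauchy–Schwarz give

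$$\sum_i\mathbb E\bar G_i=O(\lambda^{3/2}n).\tag{9}$$

Let $z^{i\to a}$ be $z$ with coordinate $i$ set to $a$. Define

$$w_i=\mathbf 1\{i\text{ hidden}\}\min_{a=\pm1}\big(1-G_i(\Pi,z^{i\to a})\big)_+,\qquad D_i=\psi_i(z_i)\,w_i\,\frac{p^i}{p},\qquad D=\sum_iD_i .$$

Neither $w_i$ nor $w_ip^i$ depends on $z_i$. Since $(1-G)e^G\le1$, we also have $w_ip^i\le p$, and so $|D_i|\le|\psi_i|$.

**Lemma 2.** $\mathbb E[(\theta-\hat\theta)D]\ge V-O(\lambda n)$.

*Proof.* The variable $\psi_i$ is centered, and $w_ip^i$ does not depend on $z_i$. Hence

$$\mathbb E[(\theta-\hat\theta)D_i]=\mathbb E_z\sum_\Pi(\theta-\hat\theta(\Pi))\,\psi_i\,w_ip^i=\sigma_i^2\,\mathbb E_z\sum_\Pi w_ip^i .$$

At either value of $z_i$, we have $p^i(1-G_i)_+\ge p(1-2\bar G_i)$. Also $\min(s,t)\ge s+t-1$ for $s,t\in[0,1]$, and $\sum_\Pi p^i=1$. Summing over the transcripts in which $i$ is hidden gives

$$\sum_\Pi w_ip^i\ge1-\sum_{a=\pm1}\mathbb E\big[2\bar G_i+\mathbf 1\{i\text{ is read}\}\mid z^{i\to a}\big].$$

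By (5), $\mathbb E[(\theta-\hat\theta)D_i]\ge\sigma_i^2-4\mathbb E\bar G_i-2\Pr(i\text{ is read})$. Sum over $i$, and use (9), $|\mathcal P|\le\lambda n$ and $Q\le\beta n$. ∎

### D. Correlation of Two Terms

When $w_iw_k>0$, put $\Gamma_{jik}=r_{jik}/(r_{ji}r_{jk})-1$. Otherwise put $\Gamma_{jik}=0$. The following lemma is the main step.

**Lemma 3.** *For distinct $i,k\notin\mathcal P$,*

$$\Big|\,\mathbb E\Big[D_iD_k\Big(1+\sum_j\Gamma_{jik}\Big)\Big]\Big|=O\Big(B\sum_j\mathbb Eh_{jik}\Big).$$

*Proof.* Fix all coordinates of $z$ except $\omega=(z_i,z_k)=(a,b)$, which we call a *corner*. Drop $i,k$ from $\Gamma_{jik}$ and $h_{jik}$.

Call $\Pi$ *active at* $\omega$ if $w_iw_k>0$ there. Put $u(\omega)=w_iw_kp^ip^k/p\le p(\omega)$ at an active corner, and $u(\omega)=0$ otherwise. Define

$$\Delta(\Pi)=\sum_{\omega=(a,b)}ab\;u(\omega)\Big(1+\sum_j\Gamma_j(\omega)\Big),\qquad \mathcal H=\sum_\omega\sum_j\mathbb E[h_j\mid\omega].$$

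By (5), the expectation in the lemma is the average of $\mu_i\mu_k\sum_\Pi\Delta(\Pi)$ over the fixed coordinates. Moreover, $\mu_i\mu_k$ is at most the probability of each corner. So it suffices to prove

$$\sum_\Pi|\Delta(\Pi)|=O(B\mathcal H).\tag{10}$$

Only transcripts that are active at some corner contribute. In these, $i$ and $k$ are hidden. Thus $p_j^i$ and $w_i$ depend only on $b$, while $p_j^k$ and $w_k$ depend only on $a$, and $p_j^{ik}$ depends on neither. Put

$$\gamma_j(\omega)=\ln\frac{p_j\,p_j^{ik}}{p_j^i\,p_j^k},\qquad \chi_j=\sum_\omega|\gamma_j(\omega)|,\qquad X_t=\sum_{j\le t}\chi_j .$$

If $p_j^{ik}=0$, we set $\gamma_j=-\infty$ at all corners. Otherwise all four factors are positive at all corners.

*Step 1: $X_B$ is usually small.* We show that, for each $\omega$,

$$\mathbb E\big[\mathbf 1\{\text{active at }\omega\}\min(X_B,1)^2\mid\omega\big]=O(B\mathcal H).\tag{11}$$

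Let $\Pi$ be active at $\omega$, and suppose that $X_{j-1}\le1$. Write $p_{<j}$ and $p_{\le j}$ for the partial products of the $p_t$.

Since $w_i>0$, we have $G_i<1$ both at $\omega$ and at the corner obtained by flipping $z_i$. These two corners share the value of $p^i_{<j}$. Hence their values of $p_{<j}$ differ by a factor of at most $e^2$. The same holds for flipping $z_k$. For the opposite corner, use

$$\left|\ln\frac{p_{<j}(+,+)\,p_{<j}(-,-)}{p_{<j}(+,-)\,p_{<j}(-,+)}\right|=\Big|\sum_{t<j}\sum_{a,b}ab\,\gamma_t(a,b)\Big|\le1 .$$

Therefore $p_{<j}(\omega')\ge e^{-5}p_{<j}(\omega)$ for every corner $\omega'$. We claim that

$$p_{\le j}(\omega)\min(\chi_j,1)^2=O\Big(\sum_{\omega'}p_{\le j}(\omega')h_j(\omega')\Big).\tag{12}$$

At $\omega$, we have $r_{ji},r_{jk}\ge1/e$. If $|\gamma_j(\omega)|>1$, then $h_j(\omega)=r_{ji}r_{jk}(e^{\gamma_j(\omega)/2}-1)^2$ is at least a positive constant, and (12) follows.

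If $|\gamma_j(\omega)|\le1$, then $p_j^{ik}\ge e^{-3}p_j(\omega)$. At every corner,

$$p_j(\omega')h_j(\omega')=p_j^{ik}\big(1-e^{-\gamma_j(\omega')/2}\big)^2=\Omega\big(p_j(\omega)\min(\gamma_j(\omega')^2,1)\big).$$

Multiplying by $p_{<j}(\omega')$ and summing over $\omega'$ again gives (12).

Both sides of (12) depend only on $\Pi_{\le j}$. Summing over the prefixes of the transcripts under consideration gives

$$\mathbb E\big[\mathbf 1\{\text{active at }\omega,\ X_{j-1}\le1\}\min(\chi_j,1)^2\mid\omega\big]=O\Big(\sum_{\omega'}\mathbb E[h_j\mid\omega']\Big).$$

Finally, $\min(X_B,1)\le\sum_j\mathbf 1\{X_{j-1}\le1\}\min(\chi_j,1)$. Cauchy–Schwarz over $j$ yields (11).

*Step 2: a bound for each transcript.* We show that

$$|\Delta(\Pi)|=O\Big(\sum_{\omega\text{ active}}p(\omega)\Big[\min(X_B,1)^2+B\sum_jh_j(\omega)\Big]\Big).\tag{13}$$

Suppose first that $X_B>1$. At an active corner, $r_{ji},r_{jk}\ge1/e$ and $r_{jik}\le e^2$, so $|\Gamma_j|=O(\sqrt{h_j})$. Hence $|1+\sum_j\Gamma_j|=O(1+B\sum_jh_j)$, which gives (13).

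Now suppose that $X_B\le1$. At an active corner, $\Gamma_j=e^{\gamma_j}-1$. So $1+\sum_j\Gamma_j$ differs from $\exp(\sum_j\gamma_j)$ by at most $2X_B^2$. Replacing the former by the latter in $\Delta$ causes an error allowed by (13). After this replacement, the sum factorizes:

$$\sum_{a,b}ab\;u(a,b)\,e^{\sum_j\gamma_j(a,b)}=p^{ik}\,\big(w_i|_{b=+}-w_i|_{b=-}\big)\big(w_k|_{a=+}-w_k|_{a=-}\big).$$

The definition of $\gamma_j$ gives

$$\ln r_{ji}(a,+)-\ln r_{ji}(a,-)=\gamma_j(a,-)-\gamma_j(a,+).$$

Thus $|G_i(a,+)-G_i(a,-)|\le2X_B$ for both $a$, and the two values of $w_i$ differ by at most $2X_B$. The same holds for $w_k$. Also, $p^{ik}\le e^3p(\omega)$ at an active corner. This proves (13).

Summing (13) over $\Pi$ and applying (11) gives (10). ∎

### E. Completing the Proof

Given $(\Pi_{\le j},z)$, the variables $e^\lambda(1-N_{ji})$ have covariances $r_{jik}-r_{ji}r_{jk}$ and variances $e^\lambda r_{ji}-r_{ji}^2$. Evaluate this positive semidefinite form at the vector with entries $D_i/r_{ji}$, taken as zero when $w_i=0$. We obtain

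$$-\sum_{i\ne k}D_iD_k\Gamma_{jik}\le\sum_iD_i^2\Big(\frac{e^\lambda}{r_{ji}}-1\Big).\tag{14}$$

This inequality is pointwise, so it does not matter that $D_i$ depends on later blocks.

If $w_i>0$, then $G_i<1$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$\sum_j\Big(\frac{e^\lambda}{r_{ji}}-1\Big)\le B(e^\lambda-1)+e^\lambda\bar G_i .$$

Sum (14) over $j$, and use Lemma 3 and $|D_i|\le|\psi_i|\le1$. By (7), (8) and (9),

$$\begin{aligned}\mathbb ED^2&\le\big(1+B(e^\lambda-1)\big)V+O\Big(\sum_i\mathbb E\bar G_i+B\sum_j\sum_{i\ne k}\mathbb Eh_{jik}\Big)\\&\le(1+K)\big(V+O(\lambda n)\big).\end{aligned}$$

Let $\zeta=O(\lambda n)$ bound the error terms here and in Lemma 2. If $V\le3\zeta$, then (6) is trivial. Otherwise, Cauchy–Schwarz gives

$$\mathbb E(\theta-\hat\theta)^2\ge\frac{(V-\zeta)^2}{(1+K)(V+\zeta)}\ge\frac{V-3\zeta}{1+K}.$$

This is (6). ∎

## Appendix B: Proof of Corollary 1

Let $v=\nabla f(x^\circ)-\nabla F(x^\circ)$, and let $x'$ minimize $f(x)-\nabla F(x^\circ)^Tx$ over $x^\circ+U$. By strong convexity, both $x'$ and $x_*$ are within $O(\|v\|)$ of $x^\circ$. The vector $\nabla f(x')-\nabla F(x^\circ)$ is orthogonal to $U$ and has norm $O(\|v\|)$.

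Since $R$ is polyhedral, $R(x^\circ+u)-R(x^\circ)$ equals the support function of $\partial R(x^\circ)$ for small $u$. Hence $\partial R(x^\circ+u)=\partial R(x^\circ)$ for small $u\in U$.

When $\|v\|$ is below a constant, nondegeneracy therefore gives $-\nabla f(x')\in\partial R(x^\circ)=\partial R(x')$, that is, $x_*=x'$. The complementary event has exponentially small probability by Hoeffding's inequality, and $v$ is bounded.

A Taylor expansion of $Z^T(\nabla f(x')-\nabla F(x^\circ))=0$ gives

$$x'=x^\circ-Jv+O\big(\|\nabla^2f(x^\circ)-\nabla^2F(x^\circ)\|\,\|v\|+\|v\|^2\big).$$

Averages of $n$ bounded, centered i.i.d. variables have fourth moments $O(n^{-2})$. Thus

$$\mathbb E\|x_*-x^\circ+Jv\|^2=O(n^{-2})=o(1/(T+n)).$$

Each coordinate of $-W^{1/2}Jv$ is a bounded, centered average over the training set. Apply Theorem 1, after rescaling, to the corresponding coordinate of $W^{1/2}(\hat x-x^\circ)$. The variances sum to $\operatorname{tr}(W\Sigma_*)$, and the triangle inequality in $L^2$ finishes the proof. ∎

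## Appendix C: Proof of Proposition 1

Call one execution of lines 4–6 a round, and say that chunk $t-a$ has age $a$ in round $t$. A chunk has no pending index after the round in which its age is $\log s$. So every gradient is added exactly once.

At the start of a round, the chunk of age $a$ has at most $k=s/2^a$ pending indices. They can be stored in $k\log(es/k)+1$ bits. The sum over $a$ is $O(s)$, and the round number takes $O(\log n)$ bits.

Suppose that more than $k/2$ of these indices remain after $un$ samples. Then some subset of size $\lfloor k/2\rfloor+1$ has been missed, which has probability at most $(2e^{-u/2})^k$. Summing over $k$, the round lasts more than $un$ samples with conditional probability at most $4e^{-u/2}$, for integers $u\ge3$.

Its length $\tau$ thus satisfies $\mathbb E[e^{\tau/(4n)}\mid\text{past}]=O(1)$. Multiply these bounds over all $\Phi(\lceil n/s\rceil+\log s)$ rounds and apply Markov's inequality. ∎

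## Appendix D: Proof of Theorem 2

### A. Upper Bound

Constants here depend on $\kappa$. We have $\|x_*\|\le1$, and we project every iterate onto the unit ball. Round the iterates toward zero, and round the summands in Algorithm 1, with Euclidean error at most $\epsilon^4$. As $d\le n\le1/\epsilon$, a vector takes $O(d\log(1/\epsilon))$ bits, and rounding adds $O(\epsilon^3)$ per step to $e_t=\mathbb E\|x_t-x_*\|^2$. The expected objective error is at most $\kappa e_t/2$.

SGD with stepsize $1/(t+1)$ satisfies

$$e_t\le\frac{t-1}{t+1}\,e_{t-1}+\frac{(1+\kappa)^2}{(t+1)^2}+O(\epsilon^3).$$

Hence $e_t=O(1/t+t\epsilon^3)$, and $O(1/\epsilon)$ samples suffice.

For SVRG, the second moment of (2) is at most $2\kappa^2(\|x-x_*\|^2+\|\tilde x-x_*\|^2)$. As in [9], we use a small stepsize, here $\eta=n^{-1/2}$. A stage started at $x_0=\tilde x$ satisfies

$$e_t\le(1-\eta)e_{t-1}+2\kappa^2\eta^2e_0+O(\epsilon^3).$$

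Thus $e_n\le n^{-1/4}e_0+O(n\epsilon^3)$. Taking $x_n$ as the next snapshot, $O(\log(1/\epsilon)/\log n)$ stages suffice.

Apply Proposition 1 with $s=\Theta(S)$ and $\delta=\Theta(\epsilon)$, and output $0$ if the sample budget runs out. Since $S\le n/\log n$, the total is of the order of the second term in (4).

### B. Lower Bound

It suffices to treat $d=1$, since we can add $\frac12x_l^2$ for each further coordinate. Put

$$\Phi=\left\lfloor\frac{\log(1/\epsilon)}{32\log n}\right\rfloor\le S.$$

If $\Phi=0$, apply Theorem 1 to $f_i=\frac12(x-z_i)^2$ with uniform signs. Either $\beta$ exceeds a positive constant, and then $T=\Omega(n^2/S)$, or $\epsilon\ge1/(4(T+n))$, and then $T\ge1/(8\epsilon)$. This proves the bound in that case.

Now let $\Phi\ge1$ and $B=\lfloor n/(320S)\rfloor$. We show that $T\le\Phi Bn/2$ samples do not suffice. Fix the random string, and use the blocks of Appendix A with $\lambda=1$ and without pinning. Group them into $\Phi$ *phases* of $B$ blocks. By Chebyshev's inequality, they contain at least $T$ arrivals except with probability $4/n$. Since $T\le n^2$, each $M_j$ has at most $4S$ bits.

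**Lemma 4.** *Fix the data and the state at the start of a phase. Let $p$ be the law of the phase's transcript, and let $p^i$ be its law when $i$ is not sampled in the phase. Except with $p$-probability $7/(320S)+e^{-n/64}$,*

$$p\le\frac4n\sum_ip^i .$$

*Proof.* Let $L_{ji}=\prod_{t\le j}r_{ti}$ and $\phi(L)=L/(1+L)$. For $L,r\ge0$, a direct calculation gives

$$\phi(Lr)\ge\phi(L)+\frac{L}{(1+L)^2}(r-1)-(r-1)^2 .$$

Sum this over $i$ and $j$, and use Lemma 1(a). We get

$$\sum_ip^i/p\ge\sum_i\phi(L_{Bi})\ge n/2+Y-4\ln(1/p),$$

where $Y=\sum_{j,i}c_{ji}(r_{ji}-1)$ has predictable coefficients $c_{ji}\in[0,1/4]$.

The $j$th martingale increment of $Y$ is a conditional expectation of $\sum_ic_{ji}(e(1-N_{ji})-1)$. Hence $\mathbb EY^2\le(e-1)nB/16$, and $\Pr(Y<-n/8)\le7B/n$.

There are at most $2^{4SB}\le e^{n/64}$ transcripts, so $\Pr(\ln(1/p)>n/32)\le e^{-n/64}$. Outside these two events, $\sum_ip^i/p\ge n/4$. ∎

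*The instance.* We use nested intervals, a classical device in oracle lower bounds [24]. Let $m=n^6$ and $\delta=1/(10mn)$. Take a tree of depth $2\Phi$ in which each internal node has children numbered $0,\dots,n(m-1)$.

A node $v$ at depth $l$ has a scale $\delta_v=\delta^l$ and a center $c_v$. The root has center $0$, and child $t$ of $v$ has center $c_v+t\delta_v/(2mn)$. Say that $x$ *touches* $v$ if $|x-c_v|\le2\delta_v$. The intervals so defined for the children of $v$ are disjoint, and lie within distance $\delta_v$ of $c_v$.

For each internal node $v$ and each $i$, draw $z_i^v$ uniformly from $\{0,\dots,m-1\}$, all independently. Let $\varphi(t)=\min(1,(2-|t|)_+)$, and define

$$f_i'(x)=2x-\sum_{v\text{ internal}}\delta_v\,\frac{z_i^v}{m}\,\varphi\Big(\frac{x-c_v}{\delta_v}\Big).$$

At any point, at most one summand has nonzero slope, and that slope is at most $1$ in absolute value. So $f_i$ is $1$-strongly convex and $3$-smooth. Also $|f_i'(0)|\le(1-1/m)/(1-\delta)\le1$.

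Say that $v$ *points* to its child number $\sum_iz_i^v$. Let $v_0,\dots,v_{2\Phi}$ be the path of pointers from the root. Substitution shows that $x_*$ is the center of $v_{2\Phi}$.

Call a run *successful* if its output touches $v_{2\Phi}$. An unsuccessful run has objective error at least $2\delta^{4\Phi}\ge2n^{-32\Phi}\ge2\epsilon$. It remains to show that success has probability below $1/2$.

*Runs with a missing index.* Consider the modified experiment in which one independent uniform index is suppressed in each phase. Success now includes halting within the $\Phi$ phases. Fix the arrivals, which are independent of the data.

When $f_i'$ is evaluated at $x$, reveal, one at a time, the variables $z_i^v$ of the nodes that $x$ touches. They determine the answer. After the run, reveal all remaining variables one at a time. The evaluations and the output touch at most $(Tn+1)(2\Phi+1)\le n^5$ nodes.

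Call $v$ *lucky* if, when its last variable is revealed, it points to a child that has already been touched. Given the history, this has probability at most $1/m$ times the number of its touched children. So, after any history, the expected number of further lucky nodes is at most $n^5/m=1/n$. By induction, there are at least $\Phi$ lucky nodes with probability at most $n^{-\Phi}$.

In a successful run, let $t_l$ be the first time that $v_l$ is touched, counting the output as part of the last phase. Then $t_0\le\dots\le t_{2\Phi}$. If $v_l$ is not lucky, all $n$ functions are evaluated between $t_l$ and $t_{l+1}$. Every phase misses an index, so these two times lie in different phases. This can happen for fewer than $\Phi$ values of $l$. Hence success requires $\Phi$ lucky nodes, and has probability at most $n^{-\Phi}$ in the modified experiment.

*The original experiment.* Given the data, success within $\Phi$ phases is determined by the transcript. Multiplying the inequalities of Lemma 4 over the phases, the success probability is at most

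$$\Big(\frac4n\Big)^\Phi+\Phi\Big(\frac7{320S}+e^{-n/64}\Big)+\frac4n<\frac12$$

for large $n$. Therefore $T_*>\Phi Bn/2=\Omega\big((n^2/S)\log(1/\epsilon)/\log n\big)$. ∎
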